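# Catalysis of order $p$ quantum Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Appending the same independent system to two probability measures leaves their Wasserstein distance unchanged. We ask what such an idle system does to the order $p$ quantum Wasserstein distances of Beatty and Stilck França, for the quantum Hamming metric on $n$ qubits. It acts as a catalyst. One maximally mixed qubit can lower the distance from order $n$ to a constant. It always brings every order, including $p=\infty$, down to at most the original first-order distance plus one. One idle qudit of dimension $2^n$ reduces every order to the norm of De Palma, Marvian, Trevisan and Lloyd, up to an additive constant. Our main result is that no number of qubits can replace this qudit. There are states at constant distance in that norm which remain $\Omega(\sqrt{n/\log n})$ apart under every qubit catalyst, as do all their purifications by qubits. As applications, we determine the extent of quantum shortcuts between classical states and prove a dimension-free hypercontractive inequality, from order $1$ to order $\infty$, for arbitrarily weak local noise.

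## I. Introduction

Quantum optimal transport offers distances between states that respect the locality of a many-body system. A prominent one is the first-order norm $\|\cdot\|_H$ of De Palma, Marvian, Trevisan and Lloyd [2], which extends the Hamming distance. Beatty and Stilck França [1] obtained distances $W_p^H$ of every order by restricting this norm to pure states and optimising over paired pure-state decompositions. The resulting family increases with $p$ and dominates the norm. See [3] for a survey.

The classical distances and the norm of [2] ignore a subsystem that is in the same state on both sides and uncorrelated with the rest. For $W_p^H$, subadditivity [1] gives only
$$W_p^H(\rho\otimes\tau,\sigma\otimes\tau)\le W_p^H(\rho,\sigma).$$
We ask how much can be gained in this inequality, and what is left of the distance when $\tau$ is chosen as well as possible.

A single maximally mixed qubit already has two effects. It can lower $W_1^H$ from order $n$, the order of the diameter, to at most $3$ (Proposition 9). It also removes the information carried by higher orders, since $W_\infty^H$ with the qubit exceeds $W_1^H$ without it by at most $1$ (Theorem 5). One idle site of dimension $2^n$ goes further and brings every $W_p^H$ within $2$ of the norm (Theorem 6).

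It is tempting to conclude that the norm is the fully stabilised form of $W_p^H$, and that enough idle qubits will recover it. Our main result shows that they will not (Theorem 11). We construct states that agree after discarding four qubits and whose distance, with any catalyst of $m$ qubits, is at least a constant times
$$\max\Big\{\sqrt{n/\log n},\ \frac{n}{\log(2+m/n)}\Big\}.$$
It follows that the norm of [2] has no Uhlmann theorem on qubits: nearby states need not have nearby purifications, however many ancilla qubits are allowed.

The difficulty is uniformity in $m$, because a counting argument fails once $m$ is exponential in $n$. We prove that, after a small random fraction of the qubits is measured, a bounded low-degree operator acts on every state like an operator whose Pauli coefficients have an absolute sum bounded independently of $m$ (Lemma 13).

Finally, we treat two questions left open in [1]. The quantum shortcuts noticed there turn out to be essentially as large as possible: on classical states, every order is within $1$ of the classical first-order distance (Proposition 15). Local depolarising noise of any fixed strength is hypercontractive from order $1$ to order $\infty$, up to constants independent of $n$ (Proposition 16).

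## II. Basic concepts and notation

### A. Quantum optimal transport

A system is a tensor product of finite-dimensional *sites*. All sites are qubits, except for one site in Theorem 6. We write $[\psi]=|\psi\rangle\langle\psi|$ for a unit vector $\psi$, and $\pi=I/2$ for the maximally mixed qubit.

**Definition 1** ([2]). For a traceless Hermitian operator $X$,
$$\|X\|_H=\min\Big\{\tfrac12\sum_i\|X_i\|_1:\ X=\sum_iX_i,\ X_i=X_i^\dagger,\ \operatorname{Tr}_iX_i=0\Big\},$$
where $i$ runs over the sites. For unit vectors, $d_H(\psi,\varphi)=\|[\psi]-[\varphi]\|_H$.

The norm is invariant under single-site unitaries. We use the following facts from [2, Section IV].

- **(F1)** On $n$ sites, $\frac12\|X\|_1\le\|X\|_H\le\frac n2\|X\|_1$. The first inequality is an equality if $\operatorname{Tr}_iX=0$ for some $i$.
- **(F2)** $\|X\otimes\tau\|_H=\|X\|_H$ for every state $\tau$ on further sites.
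- **(F3)** States that agree after discarding $k$ qubits are at distance at most $3k/2$.
- **(F4)** $\|\rho-\sigma\|_H$ is at least the sum of the trace distances between the single-site marginals.
- **(F5)** On diagonal states, the norm gives the classical distance $\mathcal W_1$ for the Hamming metric.

The proofs of (F1) and (F2) do not require the sites to have equal dimension.

**Definition 2** ([1]). A *transport plan* from $\rho$ to $\sigma$ is a countable family $Q=\{(q_j,\psi_j,\varphi_j)\}$ with $q_j>0$, $\sum_jq_j[\psi_j]=\rho$ and $\sum_jq_j[\varphi_j]=\sigma$. Its cost of order $p$ is $T_p(Q)=\sum_jq_jd_H(\psi_j,\varphi_j)^p$, and
$$W_p^H(\rho,\sigma)=\inf_QT_p(Q)^{1/p},\qquad W_\infty^H(\rho,\sigma)=\inf_Q\sup_jd_H(\psi_j,\varphi_j).$$

For $p<\infty$ the infimum is attained by a finite plan, and
$$\|\rho-\sigma\|_H\le W_1^H(\rho,\sigma)\le W_p^H(\rho,\sigma)\le W_\infty^H(\rho,\sigma)\tag{1}$$
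by [1, Sections III and IV]. A convex combination of plans is a plan between the corresponding convex combinations of states. Every element of a plan has $\psi_j\in\operatorname{supp}\rho$ and $\varphi_j\in\operatorname{supp}\sigma$.

### B. Quantum information framework

An operator $A=\sum_Pa_PP$ on qubits has *degree at most $w$* if only Pauli strings $P$ of weight at most $w$ occur in it. Its *Pauli norm* is $\|A\|_{\mathrm P}=\sum_P|a_P|$. The operator norm is $\|A\|$, and a *contraction* has $\|A\|\le1$. We also write
$$\widehat A=\begin{pmatrix}0&A^\dagger\\A&0\end{pmatrix}.$$

A code with projector $\Pi$ *detects $w$ errors* if $\Pi P\Pi$ is a multiple of $\Pi$ for every Pauli string of weight at most $w$. Subcodes inherit this property. By the existence of good codes [10], and padding with $|0\rangle$, we may fix $\gamma\in(0,1)$ with the following property. For all large $n$ and all $n/2\le n'\le n$, some code on $n'$ qubits has dimension at least $2^{\gamma n}$ and detects $\lfloor\gamma n\rfloor$ errors.

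## III. Motivations and definitions

A classical coupling can always forget an idle coordinate. A quantum plan cannot, because its pure states may be entangled with the idle system even though their average is a product. The idle system is nevertheless in the same state at both ends, so we borrow the term used for entanglement transformations [9].

**Definition 3.** A *catalyst* is a state $\tau$ of additional sites, appended to both $\rho$ and $\sigma$. The *catalytic distance* and the *purified distance* are
$$\widetilde W_p(\rho,\sigma)=\inf_\tau W_p^H(\rho\otimes\tau,\sigma\otimes\tau),\qquad \operatorname{Pur}(\rho,\sigma)=\inf_{\Psi,\Phi}d_H(\Psi,\Phi).$$
Here $\tau$ ranges over states of any finite number of qubits. The pair $\Psi,\Phi$ ranges over purifications of $\rho,\sigma$ by any common finite set of ancilla qubits.

By (1) and (F2), no catalyst takes the distance below $\|\rho-\sigma\|_H$.

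### A. Other approaches

The closest precedent is due to Müller-Hermes [4], who stabilised the transport cost of the antisymmetric projector with one maximally mixed qubit and thereby made it monotone under channels. That construction is discussed in [1, Appendix A], but is not applied there to $W_p^H$. For $W_p^H$, we will see that one qubit does not suffice in general to reach the norm, and neither does any larger number.

Separable couplings were also studied by Tóth and Pitrik [5]. Borsoni [6] treats the distances of [1] as convex roofs, shows that such roofs can violate the triangle inequality, and replaces them by their metric envelopes. Miller [7] proves the triangle inequality at order $2$ for the Hilbert–Schmidt cost. Gao, Ji and Yu [8] prove no-go theorems for metrics defined by fixed cost operators. We know of no earlier result on catalysts for $W_p^H$, nor of a growing lower bound on its ratio to the norm.

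Several of our tools are borrowed.

- Lemma 8 adapts the conversion of adversary solutions into query algorithms by Belovs and Yolcu [11].
- Lemma 12 follows Pisier's use of random matrices with subexponentially large coefficients [12], and rests on a theorem of Chen, Garza-Vargas and van Handel [13].
- Discarding small coefficients by the Bohnenblust–Hille inequality comes from Eskenazis and Ivanisvili [15], with quantum versions in [16, 17].
- Measuring a few random qubits to simplify a state is an idea of Brandão and Harrow [18].

Lemma 13 combines the last two ideas to obtain an approximation that holds on every input state.

## IV. General properties

We begin with upper bounds. The first step reduces a plan to pieces with two elements.

**Lemma 4.** *Let $Q$ be a finite plan and $p<\infty$. Then $Q$ is a finite convex combination of plans that each use at most two of its pairs and each have cost $T_p(Q)$.*

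*Proof.* Keep the pairs fixed and vary their weights. The nonnegative weight vectors with total mass $1$ and cost $T_p(Q)$ form a polytope cut out by two linear equations. Its vertices have at most two nonzero coordinates. ∎

The idle qubit now serves to label two branches of a superposition.

**Theorem 5.** *For all states $\rho,\sigma$,*
$$W_\infty^H(\rho\otimes\pi,\sigma\otimes\pi)\le\min\big\{W_1^H(\rho,\sigma)+1,\ (1+\sqrt2)\,W_2^H(\rho,\sigma)\big\}.$$

*Proof.* Take a plan $Q=\{(q_j,\psi_j,\varphi_j)\}_{j=0,1}$, allowing $q_1=0$, with phases chosen so that $\langle\psi_j|\varphi_j\rangle\ge0$. For $a\in\{0,1\}$ and $s=\pm1$ put
$$\Psi=\sqrt{q_0}\,\psi_0\otimes|a\rangle+s\sqrt{q_1}\,\psi_1\otimes|1-a\rangle,\qquad \Phi=\sqrt{q_0}\,\varphi_0\otimes|a\rangle+s\sqrt{q_1}\,\varphi_1\otimes|1-a\rangle.$$
With equal weights, these four pairs form a plan between the endpoints of $Q$ tensored with $\pi$.

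Let $Y=[\Psi]-[\Phi]$, and let $Z$ be the Pauli operator on the new qubit. By (F2), $\frac12(Y+ZYZ)$ has $\|\cdot\|_H$-norm at most $T_1(Q)$. The remainder $\frac12(Y-ZYZ)$ has zero partial trace over the new qubit, so by (F1) its norm is at most $\frac12\|Y\|_1$. Hence
$$d_H(\Psi,\Phi)\le T_1(Q)+\sqrt{1-|\langle\Psi|\Phi\rangle|^2}\le T_1(Q)+1.$$
By (F1) we also have $\langle\psi_j|\varphi_j\rangle\ge\langle\psi_j|\varphi_j\rangle^2\ge1-d_H(\psi_j,\varphi_j)^2$. Thus $\langle\Psi|\Phi\rangle\ge1-T_2(Q)$, which gives $d_H(\Psi,\Phi)\le(1+\sqrt2)\sqrt{T_2(Q)}$.

Now apply Lemma 4 to an optimal plan of order $1$, respectively $2$, and mix the plans just constructed. ∎

A large idle site can hold an entire purification.

**Theorem 6.** *Let $\rho,\sigma$ be states of $n$ qubits, and let $\tau$ be the maximally mixed state of a single site of dimension $2^n$. For all $1\le p\le\infty$,*
$$\|\rho-\sigma\|_H\le W_p^H(\rho\otimes\tau,\sigma\otimes\tau)\le\|\rho-\sigma\|_H+2.$$

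*Proof.* The lower bound was noted after Definition 3. Let $\Psi,\Phi$ be purifications by the new site. The pairs $(U\Psi,U\Phi)$, with $U$ a uniformly random Weyl operator on that site, form a plan from $\rho\otimes\tau$ to $\sigma\otimes\tau$. All of them have length $d_H(\Psi,\Phi)$.

The operator $[\Psi]-[\Phi]-(\rho-\sigma)\otimes\tau$ has zero partial trace over the new site, and its trace norm is at most $4$. By (F1) and (F2), $d_H(\Psi,\Phi)\le\|\rho-\sigma\|_H+2$. ∎

For qubit catalysts, we can identify the stabilised distance up to an additive constant, simultaneously for all orders.

**Proposition 7.** *For all $1\le p\le\infty$,*
$$\operatorname{Pur}(\rho,\sigma)-2\le\widetilde W_p(\rho,\sigma)\le\operatorname{Pur}(\rho,\sigma).$$

*Proof.* Applying the same random Pauli string to the ancillas of two purifications gives the upper bound.

For the lower bound, take a finite plan $Q$ from $\rho\otimes\tau$ to $\sigma\otimes\tau$, and index its elements by distinct $j\in\mathbb F_2^\ell$. Add one qubit for each $a\in\mathbb F_2^\ell$, and let $h_j=\bigotimes_a|a\cdot j\rangle$ be the Hadamard codeword of $j$. Then
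$$\Psi=\sum_j\sqrt{q_j}\,\psi_j\otimes h_j,\qquad\Phi=\sum_j\sqrt{q_j}\,\varphi_j\otimes h_j$$
purify $\rho$ and $\sigma$. For $Y=[\Psi]-[\Phi]$, averaging over $a$ gives
$$\mathbb E_a\,Z_aYZ_a=\sum_jq_j([\psi_j]-[\varphi_j])\otimes[h_j],$$
which has norm at most $T_1(Q)$. By (F1), $\|Y-Z_aYZ_a\|_H\le2$ for each $a$. Hence $d_H(\Psi,\Phi)\le T_1(Q)+2$, and (1) concludes the proof. ∎

### A. Low-degree picture

All our lower bounds use the fact that nearby pure states are related by an operator of low degree.

**Lemma 8.** *Let $\psi,\varphi$ be unit vectors on qubits and let $w\ge1$ be an integer. There is a contraction $A$ of degree at most $w$ with*
$$\|A\psi-\varphi\|^2\le d_H(\psi,\varphi)/w.$$
*If, on some subset of the qubits, both vectors lie in a code detecting $w$ errors, then $A$ can be chosen to act trivially on that subset.*

*Proof.* Let $\mathcal H$ be the space of the qubits. Splitting an optimal decomposition into positive and negative parts gives
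$$[\psi]-[\varphi]=\sum_ic_i(\rho_i-\sigma_i),\qquad\operatorname{Tr}_i\rho_i=\operatorname{Tr}_i\sigma_i,\qquad\sum_ic_i=d_H(\psi,\varphi),$$
with $c_i\ge0$ and states $\rho_i,\sigma_i$. Let $v_i,v_i'\in\mathcal H\otimes\mathcal E$ purify $\rho_i,\sigma_i$. They have the same marginal on the qubits other than $i$, so $v_i'=O_iv_i$ for a unitary $O_i$ acting on qubit $i$ and $\mathcal E$.

Put $\mathcal K=\bigoplus_i\mathcal E$, $O=\bigoplus_iO_i$ and $v=\bigoplus_i\sqrt{c_i}\,v_i$. The vectors $\psi\oplus Ov$ and $\varphi\oplus v$ in $\mathcal H\otimes(\mathbb C\oplus\mathcal K)$ have the same marginal on $\mathcal H$. So a unitary $S$ on $\mathbb C\oplus\mathcal K$ maps the first to the second. The unitary $G=S(I\oplus O)$ has degree at most $1$ in the qubits, and $G(\psi\oplus v)=\varphi\oplus v$.

On $\mathcal H\otimes(\mathbb C^w\oplus\mathcal K)$, let $G_t$ act as $G$ on the $t$-th coordinate together with $\mathcal K$, and as the identity on the other coordinates. Let $u=(1,\dots,1)/\sqrt w\in\mathbb C^w$. The product $\mathbf G=G_w\cdots G_1$ satisfies
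$$\mathbf G\big(\sqrt w\,\psi\otimes u+v\big)=\sqrt w\,\varphi\otimes u+v.$$
The compression $A=\langle u|\mathbf G|u\rangle$ is a contraction of degree at most $w$. Applying $\langle u|$ to the last equation gives $\sqrt w\,\|A\psi-\varphi\|\le\|v\|$, and $\|v\|^2=d_H(\psi,\varphi)$.

For the last claim, let $\Pi$ be the code projector. Then $\Pi A\Pi=\Pi\otimes A'$, where $A'$ is a contraction of degree at most $w$ on the other qubits, and $A'\psi-\varphi=\Pi(A\psi-\varphi)$. ∎

## V. Special instances

### A. Encoded qubits

Two small examples show that one idle qubit can make a large difference, both at order $1$ and at order $\infty$.

**Proposition 9.** *For all large $n$ there are $n$-qubit states with*
$$\|\rho-\sigma\|_H\le1,\qquad W_1^H(\rho,\sigma)\ge\lfloor\gamma n\rfloor/4,\qquad W_\infty^H(\rho\otimes\pi,\sigma\otimes\pi)\le3.$$

*Proof.* Encode two logical qubits $L_1,L_2$ in $n-1$ qubits, in a code detecting $w=\lfloor\gamma n\rfloor$ errors. Call the remaining qubit $C$. With $\beta=(|00\rangle+|11\rangle)/\sqrt2$, let
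$$\rho=[\beta]_{CL_1}\otimes\pi_{L_2},\qquad\sigma=[\beta]_{CL_2}\otimes\pi_{L_1}.$$
These agree after discarding $C$, which gives the first bound.

Any pair in a plan has the form $\psi=\beta_{CL_1}\otimes u$, $\varphi=\beta_{CL_2}\otimes v$. For a contraction $A$ on $C$,
$$|\langle\varphi|A|\psi\rangle|=\tfrac12\Big|\sum_{a,b}u_bA_{ba}\bar v_a\Big|\le\tfrac12.$$
Hence $\|A\psi-\varphi\|\ge\frac12$, and Lemma 8 gives $d_H(\psi,\varphi)\ge w/4$.

With an idle qubit $R$, use the pairs $(\beta_{CL_1}\otimes P_R\beta_{RL_2},\ \beta_{CL_2}\otimes P_R\beta_{RL_1})$, where $P$ runs over the four Pauli operators. The two members of a pair agree after discarding $C$ and $R$, so (F3) applies. ∎

**Proposition 10.** *For all large $n$ there are $n$-qubit states with $W_1^H(\rho,\sigma)\le1$ and $W_\infty^H(\rho,\sigma)=\Omega(\sqrt n)$. For these states, $W_\infty^H(\rho\otimes\pi,\sigma\otimes\pi)\le2$.*

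*Proof.* Let $\ell=\lfloor\sqrt n\rfloor$. Let $\bar0,\bar1$ be orthonormal codewords on $n-\ell$ qubits, in a code detecting $w=\lfloor\gamma n\rfloor$ errors. Take
$$\rho=(1-\tfrac1\ell)[\bar0\,0^\ell]+\tfrac1\ell[\bar1\,0^\ell],\qquad\sigma=(1-\tfrac1\ell)[\bar0\,0^\ell]+\tfrac1\ell[\bar1\,1^\ell].$$
Pairing the terms in order costs $1$, and the last claim follows from Theorem 5.

Every plan contains a pair $\psi=(a\bar0+b\bar1)\otimes0^\ell$, $\varphi=a'\,\bar0\,0^\ell+b'\,\bar1\,1^\ell$ with $|b|^2\ge1/\ell$. If $|b'|^2\ge1/2$, then $d_H(\psi,\varphi)\ge\ell/2$ by (F4). Otherwise, the squared distance from $\varphi$ to the subspace $(a\bar0+b\bar1)\otimes(\mathbb C^2)^{\otimes\ell}$ is
$$|b|^2|a'|^2+|a|^2|b'|^2\ge\frac1{2\ell},$$
and Lemma 8 gives $d_H(\psi,\varphi)\ge w/(2\ell)$. ∎

### B. Random isometries

In Proposition 9, a single qubit closes the gap between $W_p^H$ and the norm. We now construct states for which no collection of qubits does so.

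**Theorem 11.** *There is $c>0$ such that, for all large $n$, there are $n$-qubit states $\rho,\sigma$ with $\|\rho-\sigma\|_H\le6$ and the following property. For every $m\ge0$ and all unit vectors $\Psi\in\operatorname{supp}\rho\otimes(\mathbb C^2)^{\otimes m}$ and $\Phi\in\operatorname{supp}\sigma\otimes(\mathbb C^2)^{\otimes m}$,*
$$d_H(\Psi,\Phi)\ge c\max\Big\{\sqrt{n/\log n},\ \frac n{\log(2+m/n)}\Big\}.$$
*In particular, the same lower bound holds for $W_p^H(\rho\otimes\tau,\sigma\otimes\tau)$, for every $p$ and every state $\tau$ of $m$ qubits.*

Let $\mathcal L$ be a code on $n-4$ qubits, of dimension $K\ge2^{\gamma n}$, that detects $\lfloor\gamma n\rfloor$ errors. We call the other four qubits the *control*. Given unitaries $U_1,\dots,U_{16},V_1,\dots,V_{16}$ on $\mathcal L$, define isometries from $\mathcal L$ to $\mathbb C^{16}\otimes\mathcal L$, and states, by
$$J_U=\frac14\sum_a|a\rangle\otimes U_a,\qquad J_V=\frac14\sum_b|b\rangle\otimes V_b,\qquad\rho=\frac{J_UJ_U^\dagger}K,\qquad\sigma=\frac{J_VJ_V^\dagger}K.\tag2$$
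Both states have marginal $I/K$ on $\mathcal L$, so $\|\rho-\sigma\|_H\le6$ by (F3).

For random unitaries, no operator of moderate Pauli norm on the control and the ancillas can carry one support onto the other.

**Lemma 12.** *For all large $n$, the unitaries in (2) can be chosen so that the following holds for every $m$. Let $B$ act on the control and $m$ ancilla qubits, with degree at most $n$ and $\|B\|_{\mathrm P}\le K^{1/10}$. Then*
$$\|(\widehat B-I)\Omega\|\ge\tfrac14\|\Omega\|\qquad\text{for all }\ \Omega\in(\operatorname{supp}\rho\oplus\operatorname{supp}\sigma)\otimes(\mathbb C^2)^{\otimes m}.$$

The proof is in Appendix A.1.

The operator supplied by Lemma 8 may have a Pauli norm that grows with $m$. To remove this dependence, we measure each ancilla independently with probability $\epsilon$, in a random Pauli basis. Writing $P_1,P_2,P_3$ for the Pauli matrices, the Kraus operators on one qubit are
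$$M_\varnothing=\sqrt{1-\epsilon}\,I,\qquad M_{\alpha,s}=\sqrt{\epsilon/3}\;\frac{I+sP_\alpha}2\qquad(\alpha\in\{1,2,3\},\ s=\pm1).$$
For a string $z$ of outcomes, let $M_z=\bigotimes_jM_{z_j}$. Averaged over the outcomes, the measurement multiplies a Pauli string of weight $k$ by $\lambda^k$, where $\lambda=1-2\epsilon/3$.

**Lemma 13.** *Let $H$ be a Hermitian contraction of degree at most $w$ on any number of qubits, where $w\ge1$, and let $\epsilon,\eta\in(0,1]$. There are Hermitian operators $H_z$ of degree at most $w$ such that*
$$\sum_zM_z^\dagger(H-H_z)^2M_z\le\eta^2I,\qquad\|H_z\|_{\mathrm P}\le(60/\epsilon)^{2w^2}\eta^{-w}.$$

The proof is in Appendix A.2.

*Proof of Theorem 11.* Fix the states given by Lemma 12. Let $h=d_H(\Psi,\Phi)$ and $\Omega=(\Psi\oplus\Phi)/\sqrt2$. For an integer $1\le w\le\gamma n$, Lemma 8 gives a contraction $A$ of degree at most $w$, acting only on the control and the ancillas, with
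$$\langle\Omega|\widehat A|\Omega\rangle=\operatorname{Re}\langle\Phi|A|\Psi\rangle\ge1-\sqrt{h/w}.\tag3$$
Since $\widehat A$ is a Hermitian contraction,
$$(\widehat A-I)^2\le2(I-\widehat A).\tag4$$

*The bound that is uniform in $m$.* Take $w=\lfloor c_1\sqrt{n/\log n}\rfloor$, with $c_1>0$ small, and $\epsilon=1/(1000w^2)$. Measure the ancillas and put $\Omega_z=M_z\Omega$. These vectors still lie in the subspace appearing in Lemma 12, and $\sum_z\|\Omega_z\|^2=1$.

For $t\in[0,1]$, let $g(t)$ be the expectation of $\widehat A$ after applying to $\Omega$ the depolarising channel that multiplies each single-ancilla Pauli operator by $t$. Then $g$ is a real polynomial of degree at most $w$, bounded by $1$ on $[0,1]$. Markov's inequality for polynomials [19] gives $|g'|\le2w^2$ on that interval. Since $\sum_z\langle\Omega_z|\widehat A|\Omega_z\rangle=g(\lambda)$, equations (3) and (4) yield
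$$\sum_z\|(\widehat A-I)\Omega_z\|^2\le2\big(1-g(\lambda)\big)\le2\sqrt{h/w}+\tfrac83w^2\epsilon\le2\sqrt{h/w}+\tfrac1{256}.\tag5$$

Expand $A=\sum_EE\otimes(H_E+iH_E')$ over the $256$ Pauli strings $E$ on the control. The operators $H_E,H_E'$ are Hermitian contractions of degree at most $w$ on the ancillas. Apply Lemma 13 to each of these $512$ operators with $\eta=2^{-12}$, and let $B_z$ be the same expansion with each of them replaced by its approximant. The triangle inequality gives
$$\Big(\sum_z\|(\widehat A-\widehat B_z)\Omega_z\|^2\Big)^{1/2}\le512\,\eta=\tfrac18.\tag6$$

The operator $B_z$ has degree at most $w+4\le n$ and Pauli norm $\exp(O(w^2\log w))$. The latter is at most $K^{1/10}$ if $c_1$ is small enough in terms of $\gamma$. Lemma 12, together with (5) and (6), now gives
$$\tfrac14\le\Big(\sum_z\|(\widehat B_z-I)\Omega_z\|^2\Big)^{1/2}\le\tfrac18+\Big(2\sqrt{h/w}+\tfrac1{256}\Big)^{1/2}.$$
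Therefore $h\ge10^{-5}w$.

*The bound that depends on $m$.* Take instead $w=\lfloor c_2n/\log(2+m/n)\rfloor$, with $c_2>0$ small. If $w=0$, the second term of the maximum is at most $1/c_2$ and the first bound suffices. Otherwise $A$ has at most $(3e(m+n)/w)^w$ nonzero Pauli coefficients, and their squared moduli sum to at most $1$. So
$$\|A\|_{\mathrm P}\le\big(3e(m+n)/w\big)^{w/2}\le\exp\big(O(c_2\log(1/c_2))\,n\big)\le K^{1/10}$$
for small enough $c_2$. Lemma 12 applies directly to $A$. With (3) and (4) it gives $\frac1{16}\le2\sqrt{h/w}$, so $h\ge w/1024$.

The last assertion of the theorem holds because every pair in a plan from $\rho\otimes\tau$ to $\sigma\otimes\tau$ lies in the stated subspaces. ∎

**Corollary 14.** *The states of Theorem 11 satisfy $\operatorname{Pur}(\rho,\sigma)=\Omega(\sqrt{n/\log n})$, although $\|\rho-\sigma\|_H\le6$. Moreover, no $\widetilde W_p$ satisfies the triangle inequality up to a factor independent of $n$.*

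*Proof.* Purifications are among the vectors covered by the theorem. Next, applying a uniformly random Pauli string to the control maps both $\rho$ and $\sigma$ to $\omega=\pi^{\otimes4}\otimes I_{\mathcal L}/K$. It moves every pure state by at most $4$. Hence $W_\infty^H(\rho,\omega)$ and $W_\infty^H(\omega,\sigma)$ are at most $4$, while $\widetilde W_p(\rho,\sigma)$ is unbounded. ∎

## VI. Applications

### A. Quantum shortcuts

It is observed in [1, Section V.A] that $W_\infty^H(|00\rangle\langle00|,I/4)$ is smaller than its classical counterpart, and the general extent of such shortcuts is left open. Two distinct bit strings are already distinguished by a single qubit, so classical states need no catalyst to label the branches.

**Proposition 15.** *Let $\rho,\sigma$ be diagonal states with distributions $r,s$ on $\{0,1\}^n$. For all $1\le p\le\infty$,*
$$\mathcal W_1(r,s)\le W_p^H(\rho,\sigma)\le\mathcal W_1(r,s)+1.$$

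*Proof.* The lower bound is (1) together with (F5). An optimal classical coupling is a plan of cost $\mathcal W_1(r,s)$. By Lemma 4, it suffices to treat a piece $\{(q,x,y),(1-q,x',y')\}$ of this cost, with endpoints $\rho',\sigma'$.

If $x\ne x'$, let $\psi_\pm=\sqrt q\,|x\rangle\pm\sqrt{1-q}\,|x'\rangle$. Otherwise let $\psi_\pm=|x\rangle$. The two states $[\psi_\pm]$ average to $\rho'$. In the first case, $[\psi_\pm]-\rho'$ has zero partial trace over any qubit where $x$ and $x'$ differ, so its norm is $\sqrt{q(1-q)}\le\frac12$. In the second case it vanishes.

Define $\varphi_\pm$ in the same way from $y,y'$. Then $d_H(\psi_\pm,\varphi_\pm)\le\|\rho'-\sigma'\|_H+1\le\mathcal W_1(r,s)+1$. ∎

For example, the infinite-order distance from $0^n$ to the uniform distribution is $n$ classically, whereas $W_\infty^H$ lies between $n/2$ and $n/2+1$.

### B. Hypercontractivity and noise

The hypercontractive inequality of [1, Section VI.C] concerns global depolarising noise, at a strength that depends on the two states. Local noise behaves differently, because any qubit that it depolarises can serve as a catalyst. Let $S_\delta(\rho)=(1-\delta)\rho+\delta\pi$ on one qubit.

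**Proposition 16.** *For all $\delta\in(0,1]$ and all $n$-qubit states $\rho,\sigma$,*
$$W_\infty^H\big(S_\delta^{\otimes n}(\rho),S_\delta^{\otimes n}(\sigma)\big)\le8\,W_1^H(\rho,\sigma)+4/\delta.$$

The proof is in Appendix A.3.

No such inequality holds without noise, by Proposition 10. Nor does it hold for the classical distances at any fixed $\delta<1$. Indeed, the point mass at $0^n$ and the measure obtained from it by moving mass $1/n$ to $1^n$ have $\mathcal W_1=1$. After the noise, the second still has mass about $1/n$ near Hamming weight $(1-\delta/2)n$. The first has exponentially small mass above weight $n/2$, so $\mathcal W_\infty=\Omega(n)$.

## VII. Conclusion

The distances $W_p^H$ depend strongly on systems that take no apparent part in the transport. Once qubit catalysts are allowed, all orders agree up to an additive constant, and their common value is the least distance between purifications. This value can be polynomially larger than the norm of [2], although one sufficiently large qudit would bring it down to the norm.

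The lower bound of Theorem 11 has optimal order for catalysts of $O(n)$ qubits, and is optimal up to a logarithm for polynomially many. For unrestricted catalysts we have not determined the worst-case growth, which lies between $\sqrt{n/\log n}$ and $n$. It also remains open whether a gap survives, per copy, between many copies of $\rho$ and of $\sigma$.

## Appendix A. Auxiliary proofs

### A.1. Proof of Lemma 12 on random isometries

We use the following result [13, Theorem 1.5]. Let $\mathbf U$ be an $r$-tuple of independent Haar unitaries of size $K$, and let $\mathbf u$ be the generators of the free group in its left regular representation. There is $c_0>0$, depending only on $r$ and $q$, with the following property. Let $\varepsilon\in[1/(c_0\sqrt K),1]$ and $\Delta=c_0K\varepsilon^2/\log^2(K\varepsilon^2)$. Every noncommutative $*$-polynomial $F$ of degree $q$, with matrix coefficients of dimension at most $e^\Delta$, satisfies
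$$\mathbb P\big[\|F(\mathbf U)\|\ge(1+\varepsilon)\|F(\mathbf u)\|\big]\le\frac K{c_0\varepsilon}\,e^{-\Delta}.\tag7$$

*Step 1: a fixed contraction.* Choose the $U_a,V_b$ independently from the Haar measure. For a nonzero contraction $T$ on $\mathbb C^{16}\otimes\mathcal R$,
$$J_V^\dagger TJ_U=\frac1{16}\sum_{a,b}V_b^\dagger U_a\otimes\langle b|T|a\rangle$$
is a polynomial of degree $2$ in $32$ unitaries. We bound its free counterpart $J_v^\dagger TJ_u$ by the decomposition of Haagerup [20].

For a generator or inverse generator $g$, let $E_g$ project onto the reduced words beginning with $g$. These projections are mutually orthogonal, and $g=E_g\,g+g\,E_{g^{-1}}$. Split $J_u=J_u'+J_u''$ and $J_v=J_v'+J_v''$ according to these two terms. Then $\|J_v'\|\le1$, and
$$\|J_u''\|^2=\frac1{16}\Big\|\sum_aE_{u_a^{-1}}\Big\|\le\frac1{16},$$
with the same bound for $J_v''$. Also $J_v'^\dagger TJ_u'=0$, because $E_{v_b}E_{u_a}=0$. Hence
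$$\|J_v^\dagger TJ_u\|\le\|J_v''^\dagger TJ_u\|+\|J_v'^\dagger TJ_u''\|\le\tfrac12.$$
Apply (7) with $\varepsilon=1/4$. For large $K$ and $\dim\mathcal R\le e^{\sqrt K}$ we obtain
$$\mathbb P\big[\|J_V^\dagger TJ_U\|>\tfrac58\big]\le e^{-\sqrt K}.\tag8$$
This holds trivially for $T=0$.

*Step 2: a finite family.* Put $L=K^{1/10}$ and $t=\lceil256L^2\rceil$. Let $\mathcal F$ consist of the operators
$$B'=\frac{2L}t\sum_{k=1}^t\omega_kP^{(k)},\qquad\omega_k\in\{0,\pm1,\pm i\},$$
where the $P^{(k)}$ are Pauli strings on the control and $tn$ ancillas.

Let $\theta(x)=\max\{-1,\min\{1,x\}\}$. Since $\theta$ is odd, $\theta(\widehat{B'})=\widehat T$ for a contraction $T=T(B')$ on the same qubits. We have
$$|\mathcal F|\le(5\cdot4^{4+tn})^t=\exp\big(O(nK^{2/5})\big)<e^{\sqrt K},\qquad 2^{tn}\le e^{\sqrt K}$$
for large $n$. By (8) and a union bound, we can fix unitaries such that $\|J_V^\dagger T(B')J_U\|\le5/8$ for every $B'\in\mathcal F$. This bound is unaffected by relabelling ancillas or adding unused ones.

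*Step 3: reduction to the family.* Let $B$ be as in the lemma, and let $\Omega=\Psi\oplus\Phi$ be a unit vector in the given subspace. We use Maurey's sampling argument. The operator $B$ is a convex combination of operators $2L\omega P$, with $\omega\in\{0,\pm1,\pm i\}$ and $P$ of weight at most $n$. The average $B'$ of $t$ independent samples from this combination satisfies
$$\mathbb E\|(\widehat{B'}-\widehat B)\Omega\|^2\le4L^2/t\le\tfrac1{64}.$$
Fix an outcome with $\|(\widehat{B'}-\widehat B)\Omega\|\le1/8$. It involves at most $tn$ ancillas, so it belongs to $\mathcal F$ up to relabelling.

Let $T=T(B')$. Since $|\theta(x)-1|\le|x-1|$ for all real $x$,
$$\|(\widehat{B'}-I)\Omega\|\ge\|(\widehat T-I)\Omega\|\ge1-2\operatorname{Re}\langle\Phi|T|\Psi\rangle\ge1-\tfrac54\|\Phi\|\|\Psi\|\ge\tfrac38.$$
Therefore $\|(\widehat B-I)\Omega\|\ge\frac38-\frac18=\frac14$. ∎

### A.2. Proof of Lemma 13 on approximation after measurement

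We use the Bohnenblust–Hille inequality [14]. If a real $\ell$-linear form is bounded by $1$ when all its variables lie in $[-1,1]$, then its coefficients have $\ell_{2\ell/(\ell+1)}$-norm at most $2^{(\ell-1)/2}$.

For a family of operators $F=(F_z)$, define the seminorm
$$N(F)=\Big\|\sum_zM_z^\dagger F_z^\dagger F_zM_z\Big\|^{1/2}.$$

*Step 1: centred variables.* Let $\kappa=3/\epsilon-2\ge1$. Put $y_{j\alpha}=\kappa s$ if $z_j=(\alpha,s)$, and $y_{j\alpha}=0$ otherwise. Let $P_{j\alpha}$ be $P_\alpha$ acting on qubit $j$, and let $e_{j\alpha}=P_{j\alpha}-y_{j\alpha}I$. Then
$$\sum_{z_j}M_{z_j}^\dagger e_{j\alpha}M_{z_j}=\Big(\lambda-\frac{\kappa\epsilon}3\Big)P_{j\alpha}=0.\tag9$$
Both the operator norm and the Pauli norm of $e_{j\alpha}$ are at most $2\kappa$.

*Step 2: multilinear forms.* For $x_j\in\mathbb R^3$, let
$$f(x)=\operatorname{Tr}\Big[H\bigotimes_j\tfrac12\Big(I+\sum_\alpha x_{j\alpha}P_\alpha\Big)\Big].$$
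This is a real polynomial of degree at most $w$, and each of its monomials involves distinct qubits. Substituting $P_{j\alpha}$ for $x_{j\alpha}$ recovers $H$, which we write as $H=f(P)$. Also $|f|\le1$ whenever all the $x_j$ lie in the Euclidean unit ball.

A real polynomial of degree at most $w$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^w$ on the complex unit circle [19]. Its coefficients are therefore at most $3^w$ in modulus. Applying this to $t\mapsto f(tx)$ and rescaling shows that each homogeneous part $f_k$ is bounded by $(3\sqrt3)^w$ on the cube $|x_{j\alpha}|\le1$.

For $1\le k\le w$, give the qubits independent uniform colours $\chi(j)\in\{1,\dots,k\}$. Let $g=g_{k,\chi}$ consist of the monomials of $f_k$ that contain all $k$ colours. Then
$$f_k=\frac{k^k}{k!}\,\mathbb E_\chi\,g,\qquad g(x)=\mathbb E_{s\in\{\pm1\}^k}\Big[s_1\cdots s_k\,f_k\big((s_{\chi(j)}x_j)_j\big)\Big].$$
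So $g$ is $k$-linear in the colour classes and is bounded by $(3\sqrt3)^w$ on the cube.

*Step 3: large and small coefficients.* For $\mathcal I\subseteq\{1,\dots,k\}$, let $g_{\mathcal I,z}$ be the form on the colour classes in $\mathcal I$ obtained by substituting $y$ into the other classes. Expanding $P=e+y$ gives
$$g(P)=\sum_{\mathcal I}g_{\mathcal I,z}(e).$$
The coefficients of $g_{\mathcal I,z}$ depend only on the outcomes at qubits whose colours lie outside $\mathcal I$.

This form is bounded by $(3\sqrt3\,\kappa)^w$ on the cube. Put $r=2w/(w+1)$. By the Bohnenblust–Hille inequality and monotonicity of $\ell_r$-norms, its coefficients have $\ell_r$-norm at most $\Lambda=(8\kappa)^w$. The same bound is immediate for $\mathcal I=\varnothing$.

Let $\zeta\in(0,1]$, to be chosen below. Call a coefficient $a$ *large* if $|a|>\Lambda\zeta^{w+1}$, and *small* otherwise. Since $(w+1)(2-r)=2$ and $(w+1)(1-r)=1-w$,
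$$\sum_{\text{small}}a^2\le\Lambda^2\zeta^2,\qquad\sum_{\text{large}}|a|\le\Lambda\zeta^{1-w}.\tag{10}$$
The large part of $g_{\mathcal I,z}(e)$ is Hermitian and has degree at most $w$. Its Pauli norm is at most $(2\kappa)^w\Lambda\zeta^{1-w}\le(28\kappa^2)^w\zeta^{1-w}$.

*Step 4: the small part.* Write the small part as $\sum_SF_{S,z}$, where $F_{S,z}$ collects the monomials whose set of qubits is $S$. Each $S$ carries at most $3^w$ monomials, so Cauchy–Schwarz and (10) give
$$\sum_S\|F_{S,z}\|^2\le3^w(2\kappa)^{2w}\Lambda^2\zeta^2.$$

If $S\ne S'$, some qubit $j$ belongs to exactly one of the two sets. Its colour lies in $\mathcal I$, so no coefficient depends on $z_j$. Summing first over $z_j$ and using (9) gives
$$\sum_zM_z^\dagger F_{S,z}^\dagger F_{S',z}M_z=0.$$
Only the diagonal terms remain. Since $\sum_zM_z^\dagger M_z=I$, the small part has seminorm $N$ at most $(2\sqrt3\,\kappa)^w\Lambda\zeta\le(28\kappa^2)^w\zeta$.

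*Step 5: assembly.* Define
$$H_z=f_0I+\sum_{k=1}^w\frac{k^k}{k!}\,\mathbb E_\chi\sum_{\mathcal I}g^{\text{large}}_{\mathcal I,z}(e).$$
We have $|f_0|\le1$ and $\sum_{k=1}^w2^kk^k/k!\le11^w$. Put $\Gamma=(60/\epsilon)^{2w}$, so that $\Gamma\ge1+(308\kappa^2)^w$. The triangle inequality gives
$$N\big((H-H_z)_z\big)\le\Gamma\zeta,\qquad\|H_z\|_{\mathrm P}\le\Gamma\zeta^{1-w}.$$
Choosing $\zeta=\eta/\Gamma$ proves both claims. ∎

### A.3. Proof of Proposition 16 on hypercontractivity

The case $n=1$ is trivial, so assume $n\ge2$.

*Step 1: discarding a typical qubit.* Proposition 9 and its proof show that discarding one particular qubit can increase the distance greatly. On average, however,
$$\frac1n\sum_iW_1^H(\operatorname{Tr}_i\rho,\operatorname{Tr}_i\sigma)\le4\,W_1^H(\rho,\sigma).\tag{11}$$
By mixing plans, it suffices to prove this for pure states $\psi,\varphi$.

Take an optimal decomposition $[\psi]-[\varphi]=\sum_jX_j$ in Definition 1. Put $c_j=\frac12\|X_j\|_1$ and $h=\sum_jc_j$. Fix $i$, and write $\langle b|_i\psi=\sqrt{r_b}\,\psi_b$ and $\langle b|_i\varphi=\sqrt{s_b}\,\varphi_b$ with unit vectors $\psi_b,\varphi_b$. Only $X_i$ affects the marginal at $i$, so $t=\frac12\sum_b|r_b-s_b|\le c_i$.

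With $\mu_b=\min\{r_b,s_b\}$,
$$\mu_b([\psi_b]-[\varphi_b])=\sum_{j\ne i}\langle b|X_j|b\rangle+Y_b,\qquad Y_b=\langle b|X_i|b\rangle-(r_b-\mu_b)[\psi_b]+(s_b-\mu_b)[\varphi_b].$$
Each $\langle b|X_j|b\rangle$ with $j\ne i$ has zero partial trace over $j$, and $\sum_b\|\langle b|X_j|b\rangle\|_1\le\|X_j\|_1$. The $Y_b$ are traceless, with $\frac12\sum_b\|Y_b\|_1\le c_i+t\le2c_i$. By (F1),
$$\sum_b\mu_b\,d_H(\psi_b,\varphi_b)\le h+2nc_i.$$
The remaining mass $t$ can be transported at cost at most $nc_i$. Thus $W_1^H(\operatorname{Tr}_i[\psi],\operatorname{Tr}_i[\varphi])\le h+3nc_i$, and averaging over $i$ proves (11).

*Step 2: using a depolarised qubit.* Call $i$ *good* if its term in (11) is at most $8W_1^H(\rho,\sigma)$. At least $n/2$ qubits are good.

The channel $S_\delta^{\otimes n}$ replaces a random set of qubits by copies of $\pi$. If one good qubit is replaced, the proof of Theorem 5 gives a finite plan between the outputs in which every pair has length at most $8W_1^H(\rho,\sigma)+1$. Replacing further qubits amounts to applying a common random Pauli string, which preserves these lengths.

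No good qubit is replaced with probability $\nu\le e^{-\delta n/2}$. The two outputs can therefore be written as $(1-\nu)\rho_0+\nu\rho_1$ and $(1-\nu)\sigma_0+\nu\sigma_1$, where $\rho_0,\sigma_0$ are joined by a finite plan $\{(q_j,\psi_j,\varphi_j)\}$ satisfying the same length bound.

*Step 3: absorbing the rare event.* The state $(1-\nu)[\psi_j]+\nu\rho_1$ has expectation at least $1-\nu$ against $[\psi_j]$. It is a finite mixture of pure states with exactly the same expectation. Indeed, the states with a prescribed expectation form a compact convex set whose extreme points are pure: a state of rank at least $2$ admits a nonzero traceless perturbation on its support that preserves one linear constraint.

By (F1), each of these pure states is within $n\sqrt\nu$ of $\psi_j$. Decompose $(1-\nu)[\varphi_j]+\nu\sigma_1$ in the same way, pair the two decompositions independently, and mix over $j$. This gives a plan between the outputs in which every pair has length at most
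$$8W_1^H(\rho,\sigma)+1+2ne^{-\delta n/4}\le8W_1^H(\rho,\sigma)+1+\frac8{e\delta}\le8W_1^H(\rho,\sigma)+\frac4\delta.\qquad∎$$
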